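# A One-Chord Convergence Proof for Weakly Labeled SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence of label generation, the cutting plane method by which the WellSVM of Li, Tsang, Kwok and Zhou learns from weakly labeled data. Its scalability rests on their theorem that every violated label vector lowers the objective by an explicit amount $\eta$. Their proof goes through two saddle-point problems and a quadratic growth estimate. We prove the theorem, with the same $\eta$ and no additional hypotheses, by applying the definition of strong concavity to one chord and completing a square. The proof uses no minimax theorem, auxiliary optimization problem, derivative or limit. Moreover, the minimax equality on which the original analysis depends becomes a corollary, and so does the tightness of WellSVM relative to semidefinite programming (SDP) relaxations.

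## 1. Introduction

When training labels are incomplete, a large margin learner has to choose a labeling together with a classifier. Semi-supervised learning, multi-instance learning and clustering all lead to mixed-integer programs of this kind. Li et al. (2013) treated the three tasks with one convex relaxation, called WellSVM, and supported it with three results.

- *Label generation makes steady progress* (their Theorem 2). Each violated label vector lowers the objective by at least a fixed $\eta>0$. Hence the number of iterations can be bounded independently of the number of labelings, which may be exponential.
- *The relaxation learns a mixture of labelings* (their Proposition 1). This is a minimax equality.
- *The relaxation is tight* (their Theorem 1). Its value is at least that of the earlier SDP relaxations.

The first is their main technical result, and it is our subject. Its proof examines the solution of an auxiliary saddle-point problem, and needs an exchange of min and max to relate that problem to the next iteration.

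We avoid both steps by exhibiting a good mixture directly. We move the current weights a fraction $\theta$ toward the new label vector. To bound the new objective at an arbitrary point, we move the current dual variable *the same fraction* $\theta$ toward that point. Along this second move the old mixture cannot increase, and the contribution of the new label vector increases by only $O(\theta^2)$. Strong concavity turns this observation into the theorem. Since no duality has been used, the other two results can then be deduced from it.

Section 2 gives the setting and discusses earlier analyses. Section 3 contains the proof and its consequences, and Section 4 concludes. The appendix concerns only a refinement of the constant.

Throughout, $\|\cdot\|$ is the Euclidean norm, $'$ denotes transposition, and $\odot$ is the entrywise product. For a set $\mathcal C$ of label vectors, $\mathcal M(\mathcal C)$ is the simplex of probability vectors supported on $\mathcal C$. The vector $e_y$ puts all its mass on $y$.

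## 2. Weak-Label Learning by Label Generation

Let $\mathcal B$ be the finite nonempty set of admissible label vectors. For $y\in\mathcal B$, write the SVM dual as $\max_{\alpha\in\mathcal A}G(\alpha,y)$. The weak-label problem is $\min_{y\in\mathcal B}\max_{\alpha\in\mathcal A}G(\alpha,y)$, and WellSVM is its relaxation
$$
p^*=\max_{\alpha\in\mathcal A}\ \min_{y\in\mathcal B}\ G(\alpha,y).
$$
As in Li et al. (2013), maxima over $\mathcal A$ are taken to be attained. This is automatic in their examples, where $\mathcal A$ is a box or a simplex. We need only the following part of their assumptions.

**Assumption 1.** *The set $\mathcal A$ is convex, and there are $\lambda,M>0$ such that each function $f=G(\cdot,y)$, $y\in\mathcal B$, is*

- *$M$-Lipschitz on $\mathcal A$;*
- *$\lambda$-strongly concave on $\mathcal A$, that is, for all $a,\alpha\in\mathcal A$ and $\tau\in[0,1]$,*
$$
f\big(a+\tau(\alpha-a)\big)-f(a)\ \ge\ \tau\big(f(\alpha)-f(a)\big)+\tau(1-\tau)\frac{\lambda}{2}\|\alpha-a\|^2. \tag{1}
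$$

Inequality (1) says that $f+\frac\lambda2\|\cdot\|^2$ is concave, so it covers the Hessian form $-\nabla^2f\succeq\lambda I$ used by Li et al. It is preserved under convex combinations of functions.

For example, the SVM without offset has $\mathcal A=[0,C]^N$ and $G(\alpha,y)=\mathbf 1'\alpha-\frac12\alpha'(K\odot yy')\alpha$. If the kernel matrix $K$ is positive definite and $|K_{ij}|\le\upsilon$, one can take $\lambda=\lambda_{\min}(K)$ and $M=(1+C\upsilon N)\sqrt N$.

### 2.1 The Cutting Plane Algorithm

For $\mu\in\mathcal M(\mathcal B)$, define
$$
L_\mu(\alpha)=\sum_{y\in\mathcal B}\mu_y\,G(\alpha,y),\qquad P(\mu)=\max_{\alpha\in\mathcal A}L_\mu(\alpha).
$$
Being a maximum of linear functions, $P$ is lower semicontinuous, so it has a minimizer on every simplex. Label generation is the following form of the method of Kelley (1960).

> **Algorithm 1** (Li et al., 2013). Fix $\epsilon>0$, and let $\mathcal C^{(1)}$ consist of one label vector. For $t=1,2,\dots$:
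>
> 1. Find a minimizer $\mu^{(t)}$ of $P$ on $\mathcal M(\mathcal C^{(t)})$ and the maximizer $\alpha^{(t)}$ of $L_{\mu^{(t)}}$. Put $p^{(t)}=P(\mu^{(t)})$.
> 2. Generate $\hat y\in\mathcal B$. Stop unless $\hat y$ is *violated*, meaning that
> $$G(\alpha^{(t)},\hat y)\le\min_{y\in\mathcal C^{(t)}}G(\alpha^{(t)},y)-\epsilon. \tag{2}$$
> 3. Put $\mathcal C^{(t+1)}=\mathcal C^{(t)}\cup\{\hat y\}$.

The vector $\hat y$ need not be the most violated one. The original algorithm may also stop when the objective changes little, which can only shorten the run.

### 2.2 Existing Analyses

Earlier arguments for progress bounds of this type fall into three groups.

The first is the proof of Li et al. (2013, Appendix A), the only proof we know of the theorem as stated. It starts from a saddle point of the current problem and derives a quadratic growth estimate by Taylor expansion. It then introduces a second saddle-point problem, on the segment between the old weights and the new label vector. A chain of six inequalities comparing the two solutions leads to a quadratic inequality for the decrease. We take the use of this segment from them.

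The second group analyzes null steps of bundle methods, where the cuts are affine and a proximal term supplies the strong convexity (Du and Ruszczyński, 2017; Liang and Monteiro, 2021; Díaz and Grimmer, 2023). Closest to our argument is that of Liang (2024, Lemma 2.2 and Proposition 2.3), which follows Liang and Monteiro. It combines the old model and the new cut with an explicit weight and finishes with Young's inequality, much as we do. However, it first needs the quadratic growth estimate for the old model.

The third group reads cutting planes as the method of Frank and Wolfe (1956) on a dual problem (see Bach, 2015). For instance, Oustry and Cerulli (2025) use Sion's minimax theorem, show that the dual function has a Lipschitz gradient, and then bound the progress of a step toward the new constraint.

Thus, mixing in a new cut with an explicit weight is a known device. In each of these approaches, it rests on a separate result about curvature at an optimizer or smoothness of the optimal value. Our contribution is to remove that result as well as the duality. We apply (1) to the *new* mixture, with $\tau$ equal to the mixing weight, and this single instance already gives the exact constant of Li et al.

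## 3. Convergence from One Chord

We first prove the convergence theorem, and then derive from it the minimax equality, the tightness of the relaxation and the iteration bounds.

### 3.1 Decrease of the Objective

Put
$$
c=M\sqrt{2/\lambda},\qquad s=\frac{-c+\sqrt{c^2+4\epsilon}}{2},\qquad \eta=s^2,\qquad \theta=\frac{2s}{c+2s}\in(0,1).
$$
Here $\eta$ is the constant of Li et al. The definitions of $s$ and $\theta$ give
$$
\epsilon=s^2+cs,\qquad \theta c=2s(1-\theta). \tag{3}
$$

**Theorem 1.** *Under Assumption 1, every iteration of Algorithm 1 that adds a label vector satisfies*
$$
p^{(t+1)}\le p^{(t)}-\eta .
$$
*More generally, let $\mu\in\mathcal M(\mathcal B)$ be arbitrary, let $a$ maximize $L_\mu$, and let $\hat y\in\mathcal B$ satisfy $G(a,\hat y)\le P(\mu)-\epsilon$. Then $\nu=(1-\theta)\mu+\theta e_{\hat y}$ satisfies $P(\nu)\le P(\mu)-\eta$.*

**Proof.** Let $f=L_\nu=(1-\theta)L_\mu+\theta G(\cdot,\hat y)$, so that $f(a)\le P(\mu)-\theta\epsilon$. Given $\alpha\in\mathcal A$, put $z=a+\theta(\alpha-a)$ and $u=\sqrt{\lambda/2}\,\|\alpha-a\|$. Then
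$$
\theta\big(f(\alpha)-f(a)\big)+\theta(1-\theta)u^2\ \le\ f(z)-f(a)\ \le\ \theta M\|z-a\|\ =\ \theta^2cu. \tag{4}
$$
The first inequality is (1). The second holds because $L_\mu(z)\le L_\mu(a)$ and $G(\cdot,\hat y)$ is $M$-Lipschitz. Dividing by $\theta$ and using (3), we get
$$
\begin{aligned}
f(\alpha)-P(\mu)&\le-\theta s^2+\theta c(u-s)-(1-\theta)u^2\\
&=-s^2-(1-\theta)(u-s)^2\ \le\ -\eta .
\end{aligned}
$$
Since $\alpha$ was arbitrary, $P(\nu)\le P(\mu)-\eta$.

In Algorithm 1, take $\mu=\mu^{(t)}$ and $a=\alpha^{(t)}$. A minimum is at most an average, so (2) gives $G(a,\hat y)\le L_\mu(a)-\epsilon=P(\mu)-\epsilon$. As $\nu\in\mathcal M(\mathcal C^{(t+1)})$, we have $p^{(t+1)}\le P(\nu)\le p^{(t)}-\eta$. ∎

This completes the proof of Theorem 2 of Li et al. (2013).

### 3.2 Minimax Equality and Tightness

Theorem 1 holds for every $\epsilon>0$, and optimal weights cannot be improved. These two facts give Proposition 1 of Li et al. The idea of proving a minimax equality by perturbing an optimal strategy is classical in game theory (see, e.g., Karlin, 1959).

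**Proposition 1.** $\ \min_{\mu\in\mathcal M(\mathcal B)}P(\mu)=p^*$.

**Proof.** Let $\mu$ minimize $P$, and let $a$ maximize $L_\mu$. If $G(a,y)<P(\mu)$ for some $y\in\mathcal B$, then Theorem 1 with $\epsilon=P(\mu)-G(a,y)$ gives weights of smaller value, which is impossible. Hence $P(\mu)\le\min_yG(a,y)\le p^*$. Conversely, $\min_yG(\cdot,y)\le L_\mu$ gives $p^*\le P(\mu)$. ∎

The SDP relaxations of Xu et al. (2005), Xu and Schuurmans (2005) and De Bie and Cristianini (2006) replace the label matrices $Z_y=yy'$ by a convex set containing them. The next statement therefore includes Theorem 1 of Li et al. The convexity step in its proof is theirs.

**Theorem 2.** *Suppose also that $G(\alpha,y)=\bar G(\alpha,Z_y)$, where $\bar G$ is affine in its matrix argument. For every convex set $\mathcal Y$ containing all $Z_y$, $y\in\mathcal B$,*
$$
\inf_{Z\in\mathcal Y}\ \sup_{\alpha\in\mathcal A}\bar G(\alpha,Z)\ \le\ p^*\ \le\ \min_{y\in\mathcal B}\ \max_{\alpha\in\mathcal A}G(\alpha,y).
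$$

**Proof.** By Proposition 1, choose $\mu$ with $P(\mu)=p^*$. The matrix $Z=\sum_y\mu_yZ_y$ lies in $\mathcal Y$ and satisfies $\bar G(\cdot,Z)=L_\mu$, which gives the first inequality. The second says that $p^*\le P(e_y)$ for every $y$. ∎

### 3.3 Number of Iterations

Write $\eta(\epsilon)$ to show the dependence of $\eta$ on $\epsilon$. This function is increasing. The next bound contains Propositions 2 and 3 of Li et al.

**Proposition 2.** *Suppose Algorithm 1 adds $R$ label vectors, and the $r$-th satisfies (2) with $\epsilon_r\ge\epsilon$ in place of $\epsilon$. Then $\sum_{r=1}^R\eta(\epsilon_r)\le p^{(1)}-p^*$. In particular, $R\le(p^{(1)}-p^*)/\eta(\epsilon)$.*

**Proof.** Theorem 1 gives $\eta(\epsilon_r)\le p^{(r)}-p^{(r+1)}$. Sum over $r$ and use $p^{(R+1)}\ge p^*$. ∎

If one allows a limit, the same chord argument also gives the best possible constant. Bounds of this shape are familiar from bundle and Frank–Wolfe methods.

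**Proposition 3.** *The decrease $p^{(t)}-p^{(t+1)}$ in Theorem 1 is at least*
$$
\eta^\sharp=\max_{0\le\vartheta\le1}\Big(\vartheta\epsilon-\frac{\vartheta^2c^2}{4}\Big)=
\begin{cases}\epsilon^2/c^2,&\epsilon\le c^2/2,\\ \epsilon-c^2/4,&\epsilon>c^2/2.\end{cases}
$$
*Moreover, $\eta^\sharp>\eta$, and no larger function of $\lambda,M,\epsilon$ is valid under Assumption 1.*

Appendix A gives the proof.

## 4. Conclusion

The convergence theorem for WellSVM follows from one instance of the inequality that defines strong concavity, once the label weights and the dual variable are moved by the same fraction. The minimax equality, the comparison with SDP relaxations and the iteration bounds are short consequences.

The proof never uses the optimality of the current weights. The guaranteed decrease is therefore already achieved by one explicit reweighting followed by one SVM solve. How much more the full multiple kernel learning step gains on particular weak-label tasks is a question this worst-case analysis leaves open.

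## Appendix A. Proof of Proposition 3

Keep $\mu,a,\hat y,\alpha,u$ as in the proof of Theorem 1. For any $\vartheta\in[0,1]$ and $\tau\in(0,1]$, take $f=(1-\vartheta)L_\mu+\vartheta G(\cdot,\hat y)$ and $z=a+\tau(\alpha-a)$. The two inequalities in (4) become
$$
\tau\big(f(\alpha)-f(a)\big)+\tau(1-\tau)u^2\le f(z)-f(a)\le\tau\vartheta cu .
$$
Divide by $\tau$ and let $\tau\to0$. Since $f(a)\le P(\mu)-\vartheta\epsilon$,
$$
f(\alpha)\le P(\mu)-\vartheta\epsilon+\vartheta cu-u^2\le P(\mu)-\vartheta\epsilon+\frac{\vartheta^2c^2}{4}.
$$
Choosing the best $\vartheta$ gives $p^{(t+1)}\le p^{(t)}-\eta^\sharp$. By (3), the choice $\vartheta=\theta$ shows that $\eta^\sharp\ge\eta\,(1+\theta-\theta^2)>\eta$.

For optimality, let $\mathcal B=\{+1,-1\}$, $\mathcal A=[0,M/\lambda]$, and
$$
G(\alpha,+1)=-\frac\lambda2\alpha^2,\qquad G(\alpha,-1)=-\epsilon+M\alpha-\frac\lambda2\alpha^2 .
$$
Both functions are $\lambda$-strongly concave, and their derivatives on $\mathcal A$ lie in $[-M,M]$. Starting from $\mathcal C^{(1)}=\{+1\}$, we have $\alpha^{(1)}=0$ and $p^{(1)}=0$, and $\hat y=-1$ satisfies (2). The mixture with weight $\vartheta$ on $-1$ is maximized at $\alpha=\vartheta M/\lambda\in\mathcal A$, where its value is $-\vartheta\epsilon+\vartheta^2c^2/4$. Hence $p^{(2)}=-\eta^\sharp$. ∎
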